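\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Cl}{\textnormal{Cluster}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sall}{\hat\sigma_{\textnormal{all}}}
\newcommand{\tall}{\hat\tau_{\textnormal{all}}}

\title{Selective inference for clustering \\ with unknown variance and oracle power}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Selective tests for a difference between two estimated clusters require the noise variance, which is hard to estimate without knowing the true clusters. Existing conditional tests either overestimate the variance and lose power, or switch to a stronger null hypothesis. We show that this tradeoff can be avoided. For Gaussian data with arbitrary means and an arbitrary unknown covariance matrix, we construct an upper confidence bound on the noise level that is valid in finite samples conditional on the clustering. For k-means, the bound is consistent whenever the noise is the largest Gaussian factor of the data distribution, and it converges at the optimal rate for finite mixtures. This yields a finite-sample selective test of the original null hypothesis that is as powerful as the known-covariance test run with a vanishing inflation of the variance. The same holds for every clustering algorithm if a set of outcomes of vanishing probability is excluded, and we prove that such an exclusion is necessary in general. We also analyze the truncated F test of Yun and Barber. It remains valid under the original null hypothesis, but after 2-means clustering it has exactly the same limiting power as the conservative plug-in test, strictly below that of the oracle.
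\end{abstract}

\section{Introduction}\label{sec:intro}

A clustering algorithm returns groups that look different whether or not the data contain any real structure. A test for a difference between two of these groups must therefore account for how they were found. Conditional selective inference \citep{fithian} does this by controlling the Type I error given the output of the algorithm.

Suppose that we observe independent data points
\begin{equation}\label{eqn:model}
X_i\sim\cN(\mu_i,\Sigma),\qquad i\in[n],
\end{equation}
with arbitrary means $\mu_i\in\R^q$ and covariance $\Sigma\succ0$, and partition them into clusters $C_1,\dots,C_K$. \citet{gao} give an exact selective test of
\begin{equation}\label{eqn:null}
H_0(C_k,C_{k'}):\ \frac1{|C_k|}\sum_{i\in C_k}\mu_i=\frac1{|C_{k'}|}\sum_{i\in C_{k'}}\mu_i
\end{equation}
when $\Sigma$ is known. We refer to it as the \emph{oracle} test. \citet{chenwitten} adapt it to k-means, and \citet{yunhe} to several pairs of clusters. When $\Sigma$ is unknown, the problem appears circular: we need the noise level to decide whether the clusters are real, and we seem to need the real clusters to estimate the noise level. \citet{hivert} describe the same circularity for data thinning.

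One response is to plug in the overall sample variance \citep{gao} or sample covariance \citep{gonzalez}. This is asymptotically conservative, and it treats any real signal as noise. A second response is due to \citet{yunbarber}. They argue that differences among the means within a cluster rule out an F test of $H_0$, and they construct a truncated F test, for $\Sigma=\sigma^2\mathbf I_q$, of the stronger hypothesis
\begin{equation}\label{eqn:strong}
H_0'(C_k,C_{k'}):\ \mu_i=\mu_{i'}\textnormal{ for all }i,i'\in C_k\cup C_{k'}.
\end{equation}
They expect some loss of power from not knowing $\sigma$, and they leave open the question of when their test improves on the plug-in test. Recently \citet{chengao} obtained exact tests for an arbitrary unknown $\Sigma$, again for $H_0'$. A third response is to cluster a noisy copy of the data \citep{dharamshi}, which changes the clusters being tested.

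In this work we keep the hypothesis $H_0$ and the clustering of the original data, and we show that the power of the oracle can be recovered without knowing $\Sigma$. The main step is an upper confidence bound on the noise level. It is valid conditional on the clustering, for every sample size and every configuration of means, and yet it is consistent after k-means, even when the true clusters overlap and their number is misspecified.

The construction combines two observations. First, k-means does not react when points inside a cell are rearranged with their sum held fixed. Locally, therefore, selection amounts to conditioning on a sum, which acts like a common shift of the unknown means. Second, the local shape of a Gaussian mixture obeys a family of matrix inequalities that involve the variance but hold for all means. We show that these inequalities determine the largest variance compatible with the data.

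Section~\ref{sec:background} reviews the existing tests. Section~\ref{sec:method} presents the bound, the resulting test and our main theorems, together with matching negative results. Section~\ref{sec:compare} analyzes the Type I error and power of the truncated F test, and Section~\ref{sec:discussion} discusses limitations. All proofs are in the Appendix.

\section{Background: existing selective tests}\label{sec:background}

Let $X,\mu\in\R^{n\times q}$ have rows $X_i$ and $\mu_i$. We write $\Cl(X)$ for the outcome of the clustering algorithm. It takes finitely many values and determines the partition and the tested pair. It may also record intermediate assignments, as in \citet{chenwitten}. Any external randomness in the algorithm is held fixed.

\subsection{\citet{gao}'s method}

Define
\[
v=\frac{\mathbf 1_{C_k}}{|C_k|}-\frac{\mathbf 1_{C_{k'}}}{|C_{k'}|},\qquad
\cP_0=\frac{vv^\top}{\|v\|_2^2},\qquad
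T=\frac{\|X^\top v\|_2}{\|v\|_2},\qquad
d=\frac{X^\top v}{\|X^\top v\|_2}.
\]
Replacing $T$ by $\phi$ gives the dataset $x(\phi)=\phi\,vd^\top/\|v\|_2+(\mathbf I_n-\cP_0)X$. Let
\[
\cS=\{\phi>0:\Cl(x(\phi))=\Cl(X)\},\qquad P(s)=1-F_{\chi_q}(T;s,\cS),
\]
where $F_{\chi_q}(\cdot\,;s,\cS)$ is the CDF of $s\cdot\chi_q$ truncated to $\cS$. We set $P(\infty)=1$. The covariance enters the oracle test only through the precision in the tested direction,
\[
\omega=d^\top\Sigma^{-1}d,\qquad \tau=\omega^{-1/2}.
\]
If $\Sigma=\sigma^2\mathbf I_q$, then $\tau=\sigma$.

\begin{theorem}[\citealp{gao}]\label{thm:gao}
Under~\eqref{eqn:model} and $H_0(C_k,C_{k'})$, the p-value $P(\tau)$ is uniformly distributed conditional on $\Cl(X)$.
\end{theorem}

\noindent This form of the result, for general $\Sigma$, is stated in \citet[Proposition 2.1]{chengao}.

\subsection{\citet{yunbarber}'s method}

Let $m=|C_k|+|C_{k'}|\geq3$. Let $\cP_1$ project onto the vectors that are supported on $C_k\cup C_{k'}$ and sum to zero on each of the two clusters, and let $\cP_2=\mathbf I_n-\cP_0-\cP_1$. The data are determined by
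\[
R=(m-2)\frac{\|\cP_0X\|_F^2}{\|\cP_1X\|_F^2},\qquad
Z=\left(\|\cP_0X\|_F^2+\|\cP_1X\|_F^2,\ \frac{\cP_0X}{\|\cP_0X\|_F},\ \frac{\cP_1X}{\|\cP_1X\|_F},\ \cP_2X\right).
\]
Let $\cS'$ be the set of $r>0$ for which the dataset determined by $(r,Z)$ has the same clustering as $X$. Let $P'$ be the probability that an $\textnormal F_{q,(m-2)q}$ variable truncated to $\cS'$ exceeds $R$.

\begin{theorem}[{\citealp[Theorem 2]{yunbarber}}]\label{thm:yb}
If $\Sigma=\sigma^2\mathbf I_q$ and $H_0'(C_k,C_{k'})$ holds, then $P'$ is uniformly distributed conditional on $\Cl(X)$ and $Z$.
\end{theorem}

\subsection{Challenges in estimating $\tau$}

The function $P(s)$ is nondecreasing, so an upper bound on $\tau$ is enough for validity. We therefore look for a statistic $\hat\tau$ such that
\begin{equation}\label{eqn:cover}
\PP\{\hat\tau\geq\tau\mid\Cl(X)\}\geq1-\beta\qquad\textnormal{for all $\mu$ and $\Sigma$}.
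\end{equation}
For power, we also need $\hat\tau/\tau\to1$. The usual plug-in choices are $\sall^2=\textnormal{tr}(\hat\Sigma)/q$ and $\tall^2=1/(d^\top\hat\Sigma^{-1}d)$, where $\hat\Sigma$ is the sample covariance. Both are inconsistent when the clusters are real.

Without selection, the noise level of a Gaussian mixture can be estimated consistently. \citet{lindsay} finds the largest variance for which the implied moment matrix of the means is positive semidefinite. See also \citet{wuyang} for this approach, \citet{butucea} for a Fourier approach, and \citet{donoho} for one-sided inference in nonparametric models. Our statistic is a local version of Lindsay's. These works do not give~\eqref{eqn:cover}, which conditions on an event of possibly exponentially small probability while leaving all $nq$ mean parameters unrestricted.

\section{Proposed method: a selective bound on the variance}\label{sec:method}

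\subsection{Decomposition of $X$}

A \emph{window} is a tuple $W=(c,h,\rho,L,\gamma)$, with $c,\gamma\in\R^q$ and an integer $L\geq1$, such that $0<\rho\leq h/2$ and $2L\rho\|\gamma\|_2\leq1$. It describes a row of disjoint balls in the tested direction,
\[
B_b=\{x\in\R^q:\|x-c-bhd\|_2<\rho\},\qquad b=0,1,\dots,2L.
\]
The vector $\gamma$ is a weighting parameter, needed only to attain the optimal rate. By the \emph{hull} of $W$ we mean the convex hull of its balls. Let $\mathcal W_n$ be the finite set of windows whose scalar parameters all lie in $n^{-1}\mathbb Z\cap[-n,n]$.

Let $\cI$ index the data points that lie in one of the balls. Each of them decomposes uniquely into a base point and a label,
\[
X_i=y_i+b_i\,h\,d,\qquad y_i\in B_0,\quad b_i\in\{0,\dots,2L\}.
\]
A \emph{rearrangement} of $X$ replaces $(b_i)_{i\in\cI}$ by any labels in $\{0,\dots,2L\}$ with the same sum, and leaves the base points and all other data points in place. We call $W$ \emph{free} if $\cI$ is contained in a single cluster and every rearrangement has the same outcome $\Cl(X)$. That cluster need not be one of the two being tested. Rearranging a free window does not change any cluster mean, so it does not change $d$.

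\subsection{The test statistic}

For each window we compute the weighted counts
\[
\hat p_b=\frac1n\sum_{i\in\cI:\,b_i=b}e^{b\,\gamma^\top(y_i-c)},\qquad b=0,\dots,2L.
\]
Whatever the means are, their population counterparts have the form
\begin{equation}\label{eqn:laplace}
p_b=e^{-\omega h^2b^2/2}\int e^{bu}\,\nu(\mathsf du)
\end{equation}
for a positive measure $\nu$. Any such sequence satisfies
\begin{equation}\label{eqn:gram}
\Big[p_{i+j}\,e^{-\omega h^2(i-j)^2/2}\Big]_{i,j=0}^L
=\Big[\int e^{iu-\omega h^2i^2}\,e^{ju-\omega h^2j^2}\,\nu(\mathsf du)\Big]_{i,j=0}^L\succeq0,
\end{equation}
because the right side is a Gram matrix. For $L=1$ this reads $\omega\geq h^{-2}\log(p_1^2/(p_0p_2))$, which says that mixing can only make a log density less concave. Larger values of $L$ remove the slack in this inequality.

Fix $\beta\in(0,1)$, and define for $s\geq0$
\[
H_W(s)=\Big[\hat p_{i+j}\,e^{-sh^2(i-j)^2/2}\Big]_{i,j=0}^L+3(L+1)\,\varepsilon_n\,\mathbf I_{L+1},
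\]
where
\[
\varepsilon_n=4\sqrt{\frac{(q+2)\log(2n)}n}+\sqrt{\frac{\log(1/\beta)}n}.
\]
Increasing $s$ multiplies $H_W(s)$ entrywise by a Gaussian kernel matrix, which preserves positive semidefiniteness by the Schur product theorem. As $s\to\infty$, the matrix tends to a positive diagonal matrix. Hence $\{s\geq0:H_W(s)\succeq0\}$ is a half-line $[\hat\omega_W,\infty)$. Our bound and p-value are
\begin{equation}\label{eqn:method}
\hat\omega=\max\{\hat\omega_W:W\in\mathcal W_n\textnormal{ is free}\},\qquad
\hat\tau=\hat\omega^{-1/2},\qquad
\hat P=P(\hat\tau)+\beta,
\end{equation}
with $\hat\omega=0$ if no window is free. Adding $\beta$ is the device of \citet{bergerboos}. The truncation set is that of the oracle, so the existing algorithms for computing $\cS$ apply unchanged.

\subsection{Main results}

Our first theorem shows that the method is valid with no assumption beyond~\eqref{eqn:model}.

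\begin{theorem}\label{thm:valid}
For every clustering algorithm and all $n$, $q$, $\mu$ and $\Sigma$, the bound $\hat\tau$ satisfies~\eqref{eqn:cover}. Consequently, under $H_0(C_k,C_{k'})$,
\[
\PP\{\hat P\leq\alpha\mid\Cl(X)\}\leq\alpha\qquad\textnormal{for all }\alpha\in(0,1).
\]
\end{theorem}

To study power, we let $n\to\infty$ with $q$, $K$ and $\Sigma$ fixed, and take $\beta\to0$ with $\log(1/\beta)=o(n)$. The means may change with $n$. We assume that their empirical distribution $\pi_n$ converges weakly to a distribution $\pi$, and write $g$ for the density of $\pi*\cN(0,\Sigma)$. We use two conditions.

\begin{itemize}
\item \emph{Identifiability.} Whenever $g=\pi'*\cN(0,\Sigma')$ for a distribution $\pi'$ and a matrix $\Sigma'\succeq0$, we have $\Sigma'\preceq\Sigma$.
\item \emph{Local stability.} There are an integer $N$ and a dense set $O\subseteq\R^q$ such that every point of $O$ has an open neighborhood $U$ with the following property. With probability tending to one, there exist $N$ hyperplanes such that every window whose hull lies in $U$ and misses these hyperplanes is free.
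\end{itemize}

Identifiability holds if $\pi$ has an atom or has bounded support, and so it holds for every finite mixture. Indeed, if $w^\top\Sigma'w>w^\top\Sigma w$ for some $w$, then comparing characteristic functions shows that the projection of $\pi$ onto $w$ has a nondegenerate Gaussian factor. That projection then has no atoms and has unbounded support. Local stability is verified for k-means in Section~\ref{sec:kmeans}.

\begin{theorem}\label{thm:oracle}
Assume identifiability and local stability.
\begin{enumerate}
\item[(a)] $\hat\tau/\tau\to1$ in probability.
\item[(b)] Suppose that the means take values in a fixed set $\{\theta_1,\dots,\theta_{K_0}\}$, each with positive mass under $\pi$. Let
\[
\textnormal{gap}(d)=\max_l\min_{l'\neq l}|d^\top\Sigma^{-1}(\theta_l-\theta_{l'})|,
\]
with $\textnormal{gap}(d)=\infty$ if $K_0=1$. For every $\eta>0$ there is a constant $C$ such that
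\[
\PP\big\{\textnormal{gap}(d)\geq\eta\textnormal{ and }\hat\tau>(1+C\varepsilon_n)\tau\big\}\to0.
\]
\item[(c)] There is a sequence $\delta_n\to0$ such that, with probability tending to one,
\[
P(\tau)\ \leq\ \hat P\ \leq\ P\big((1+\delta_n)\tau\big)+\beta.
\]
In the setting of (b), on the event $\textnormal{gap}(d)\geq\eta$, one can take $\delta_n=C\varepsilon_n$. If $\cS$ is an interval, the right side is at most $P(\tau)+C_q\delta_n+\beta$, where $C_q$ depends only on $q$.
\end{enumerate}
\end{theorem}

With $\beta=1/n$, the rate in (b) is $\sqrt{\log n/n}$. The method does not use $K_0$, which may differ from $K$, and the algorithm may misclassify a positive fraction of the points.

\subsection{Computing the p-value}

It remains to find free windows. Dropping windows from the maximum in~\eqref{eqn:method} can only increase $\hat\tau$. Theorem~\ref{thm:valid} therefore continues to hold if we use any sufficient condition for freeness, or search only a data-dependent part of $\mathcal W_n$.

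\subsubsection{Special case: k-means}\label{sec:kmeans}

By \emph{Lloyd's algorithm} we mean the usual iteration, started from $K$ data points whose indices are chosen independently of $X$, and stopped at convergence or after $J$ assignment steps. By \emph{exact k-means} we mean the partition that minimizes the within-cluster sum of squares.

\begin{proposition}\label{prop:kmeans}
\begin{enumerate}
\item[(a)] For Lloyd's algorithm, a window is free if its hull contains no initial center and meets none of the hyperplanes that bisect two centers at some step of the run. In particular, for fixed $J$, local stability always holds.
\item[(b)] For exact k-means, local stability holds if $\pi_n\to\pi$ in the quadratic Wasserstein distance and $g$ has a unique optimal set of $K$ centers.
\end{enumerate}
\end{proposition}

For Lloyd's algorithm, the proof of Theorem~\ref{thm:oracle} uses only the windows described in (a). The bound can thus be computed from a single run of the algorithm, in polynomial time for fixed $q$. The run does not have to converge or to find a good partition.

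\subsubsection{General case: any clustering algorithm}

For hierarchical clustering and other algorithms, there may be no useful free windows. Let $\tilde\tau$ and $\tilde P$ be defined as in~\eqref{eqn:method}, with the maximum taken over all of $\mathcal W_n$.

\begin{proposition}\label{prop:general}
For every clustering algorithm and all $n$, $q$, $\mu$ and $\Sigma$, the conclusions of Theorem~\ref{thm:valid} hold for $\tilde\tau$ and $\tilde P$ at all outcomes of $\Cl(X)$ outside a set of total probability at most $\beta$. Under identifiability alone, the conclusions of Theorem~\ref{thm:oracle} hold for $\tilde\tau$ and $\tilde P$.
\end{proposition}

\noindent The exceptional set can be made very small, since a choice such as $\beta=e^{-\sqrt n}$ is allowed.

\subsection{Limits of any selective bound}

The next result addresses, in turn, the rate in Theorem~\ref{thm:oracle} and its two conditions.

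\begin{proposition}\label{prop:limits}
Let $\bar\tau$ be any statistic that satisfies~\eqref{eqn:cover}.
\begin{enumerate}
\item[(a)] For all $\mu$, $\Sigma$ and $\epsilon>0$,
\[
\PP\{\bar\tau^2<(1+\epsilon)\tau^2\}\leq\frac{nq\epsilon^2/4+\log2}{\log(1/\beta)}.
\]
\item[(b)] If the means are drawn i.i.d.\ from $\pi$, and $g=\pi'*\cN(0,\Sigma')$ with $\Sigma'\succ0$, then $\bar\tau^2\geq1/(d^\top\Sigma'^{-1}d)$ with probability at least $1-\beta$.
\item[(c)] There is a clustering algorithm with $K=2$, not depending on the order of the data points, for which every such $\bar\tau$ has $\PP\{\bar\tau<2\tau\}\leq2\beta+o(1)$ when $\mu=0$ and $\Sigma=\mathbf I_q$.
\end{enumerate}
\end{proposition}

By (a), the rate $\sqrt{\log n/n}$ is optimal for $\beta=1/n$, including the logarithm. By (b), no valid bound can go below a nonsingular Gaussian factor of $g$. In particular, identifiability is necessary for consistency when $q=1$. By (c), no consistent bound can remove the exceptional set in Proposition~\ref{prop:general} for all algorithms.

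\section{Comparison with the truncated F test}\label{sec:compare}

Throughout this section, $\Sigma=\sigma^2\mathbf I_q$.

\subsection{Type I error control}

The p-value $P'$ was designed for $H_0'$. In fact it can be used, without modification, for $H_0$. Call an algorithm \emph{equivariant} if, for almost every dataset, permuting the rows permutes the resulting partition in the same way. Examples include exact k-means and hierarchical clustering with any standard linkage.

\begin{theorem}\label{thm:weak}
Let $\Cl(X)$ be the partition returned by an equivariant algorithm. For all $\sigma$ and $K$, under $H_0(C_k,C_{k'})$,
\[
\PP\{P'\leq\alpha\mid\Cl(X)\}\leq\alpha\qquad\textnormal{for all }\alpha\in(0,1).
\]
\end{theorem}

Given $Z$, unequal means within a cluster can push $R$ in either direction. We show that after averaging over the order of the points within each cluster, they can only push it down. The last step is a monotone likelihood ratio comparison, of the kind developed for selective p-values by \citet{sood}.

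\subsection{Power}

We now compute limiting powers for the two-component configuration of means used in Setting~1 of \citet{yunbarber}. We use exact 2-means in place of their average linkage. Let $\varphi$ and $\Phi$ be the standard normal density and CDF.

\begin{theorem}\label{thm:power}
Let half of the means equal $0$ and half equal $\delta e_1$, for fixed $\delta>0$, and cluster by exact 2-means. Set
\[
a=\frac{\delta}{2\sigma},\qquad\kappa=\frac{2\varphi(a)}{2\varphi(a)+a(2\Phi(a)-1)}.
\]
As $n\to\infty$, we have $\hat P-P(\sigma)\to0$ and $P'-P(\sall)\to0$ in probability. The probability of rejection at level $\alpha$ converges to
\[
\begin{array}{ll}
\alpha^{\kappa}&\textnormal{for the oracle $P(\sigma)$ and the proposed p-value $\hat P$},\\[3pt]
\alpha^{\kappa(1+a^2/q)}&\textnormal{for the truncated F p-value $P'$ and the plug-in p-value $P(\sall)$},\\[3pt]
\alpha^{\kappa(1+a^2)}&\textnormal{for the plug-in p-value $P(\tall)$}.
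\end{array}
\]
\end{theorem}

For $\delta=3\sigma$, $q=2$ and $\alpha=0.05$, the three limits are approximately $0.61$, $0.35$ and $0.20$. This answers the question of \citet{yunbarber} in the present setting: the truncated F test gives a finite-sample guarantee, but no asymptotic gain in power over the plug-in test. The proposed test closes the whole gap to the oracle, and it does so without assuming that $\Sigma$ is isotropic.

\section{Discussion}\label{sec:discussion}

The noise level can be bounded validly and accurately from the same data that were clustered, without first identifying the true clusters. For isotropic noise $\hat\tau$ is a bound on $\sigma$ itself, so it can be substituted into any selective p-value that is nondecreasing in $\sigma$, such as the multiple-pair p-value of \citet{yunhe}.

Our results have several limitations. The threshold $\varepsilon_n$ comes from a crude union bound, and we have not run simulations. We expect that $\hat P$, as defined here, needs very large samples; for small samples, Theorem~\ref{thm:weak} is the result of immediate use. Our benchmark is the oracle test of $H_0$, and we make no comparison with tests of $H_0'$ that condition on less, such as the Monte Carlo test of \citet{chengao}. The power results also assume a fixed dimension. Finally, we do not know whether the exceptional set in Proposition~\ref{prop:general} can be removed for average linkage.

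\begin{thebibliography}{99}

\bibitem[Berger and Boos(1994)]{bergerboos}
R.~L. Berger and D.~D. Boos. P values maximized over a confidence set for the nuisance parameter. \emph{Journal of the American Statistical Association}, 89:1012--1016, 1994.

\bibitem[Butucea and Matias(2005)]{butucea}
C.~Butucea and C.~Matias. Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. \emph{Bernoulli}, 11:309--340, 2005.

\bibitem[Chen and Gao(2026)]{chengao}
Y.~T. Chen and L.~L. Gao. Selective inference for clustering under unknown covariance. arXiv:2610.17458, 2026.

\bibitem[Chen and Witten(2023)]{chenwitten}
Y.~T. Chen and D.~M. Witten. Selective inference for k-means clustering. \emph{Journal of Machine Learning Research}, 24, 2023.

\bibitem[Dharamshi et~al.(2026)]{dharamshi}
A.~Dharamshi, R.~Zou, and D.~Witten. Testing hypotheses via orthogonalization. arXiv:2606.29732, 2026.

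\bibitem[Donoho(1988)]{donoho}
D.~L. Donoho. One-sided inference about functionals of a density. \emph{Annals of Statistics}, 16:1390--1420, 1988.

\bibitem[Fithian et~al.(2014)]{fithian}
W.~Fithian, D.~Sun, and J.~Taylor. Optimal inference after model selection. arXiv:1410.2597, 2014.

\bibitem[Gao et~al.(2024)]{gao}
L.~L. Gao, J.~Bien, and D.~Witten. Selective inference for hierarchical clustering. \emph{Journal of the American Statistical Association}, 119:332--342, 2024.

\bibitem[Gonz\'alez-Delgado et~al.(2023)]{gonzalez}
J.~Gonz\'alez-Delgado, M.~Deronzier, J.~Cort\'es, and P.~Neuvial. Post-clustering inference under dependence. arXiv:2310.11822, 2023.

\bibitem[Hivert et~al.(2024)]{hivert}
B.~Hivert, D.~Agniel, R.~Thi\'ebaut, and B.~P. Hejblum. Running in circles: practical limitations for real-life application of data fission and data thinning in post-clustering differential analysis. arXiv preprint, 2024.

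\bibitem[Lindsay(1989)]{lindsay}
B.~G. Lindsay. Moment matrices: applications in mixtures. \emph{Annals of Statistics}, 17:722--740, 1989.

\bibitem[Pollard(1982)]{pollard}
D.~Pollard. Quantization and the method of k-means. \emph{IEEE Transactions on Information Theory}, 28:199--205, 1982.

\bibitem[Sood(2024)]{sood}
A.~Sood. Selective inference is easier with p-values. arXiv:2411.13764, 2024.

\bibitem[Widder(1941)]{widder}
D.~V. Widder. \emph{The Laplace Transform}. Princeton University Press, 1941.

\bibitem[Wu and Yang(2020)]{wuyang}
Y.~Wu and P.~Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Annals of Statistics}, 48:1981--2007, 2020.

\bibitem[Yun and Barber(2023)]{yunbarber}
Y.-J. Yun and R.~F. Barber. Selective inference for clustering with unknown variance. arXiv:2301.12999, 2023.

\bibitem[Yun and He(2024)]{yunhe}
Y.~Yun and Y.~He. Selective inference for multiple pairs of clusters after K-means clustering. arXiv:2405.16379, 2024.

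\end{thebibliography}

\appendix

\section{Additional proofs and details}

Write $\Omega=\Sigma^{-1}$, and let $\varphi_\Sigma$ be the $\cN(0,\Sigma)$ density. We will repeatedly use the identity
\begin{equation}\label{eqn:shift}
\varphi_\Sigma(y+bhd-\mu_i)=\varphi_\Sigma(y-\mu_i)\exp\big\{bh\,d^\top\Omega(\mu_i-y)-\omega h^2b^2/2\big\}.
\end{equation}
The weights in $\hat p_b$ are at most $e^{2L\rho\|\gamma\|_2}<3$. For a sequence $p=(p_0,\dots,p_{2L})$, let
\[
A_p(s)=\big[p_{i+j}\,e^{-sh^2(i-j)^2/2}\big]_{i,j=0}^L.
\]
If $\max_b|\hat p_b-p_b|\leq3\varepsilon_n$, then $\|A_{\hat p}(s)-A_p(s)\|_{\textnormal{op}}\leq3(L+1)\varepsilon_n$ for all $s\geq0$. In that case, by~\eqref{eqn:gram} and the definition of $\hat\omega_W$,
\begin{align}
p\textnormal{ has the form~\eqref{eqn:laplace}}&\quad\Longrightarrow\quad\hat\omega_W\leq\omega,\label{eqn:upper}\\
\lambda_{\min}(A_p(s))<-6(L+1)\varepsilon_n&\quad\Longrightarrow\quad\hat\omega_W>s.\label{eqn:lower}
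\end{align}

\subsection{Proof of Theorem~\ref{thm:valid}}

Fix an outcome $\mathcal C$ of positive probability, which fixes $v$, and fix $W\in\mathcal W_n$. Condition on the value of $X^\top v$. Then $d$, $\omega$ and the balls $B_b$ are fixed, and $X$ lies in an affine subspace, on which its density is proportional to $\prod_i\varphi_\Sigma(x_i-\mu_i)$. Let $F$ be the set of datasets in this subspace for which the outcome is $\mathcal C$ and $W$ is free.

\paragraph{The conditional law of the labels.}
If $x\in F$, then every rearrangement of $x$ has the same outcome, the same value of $x^\top v$, and the same set of rearrangements. It therefore also lies in $F$. Fix the index set $\cI$ and the total $t=\sum_{i\in\cI}b_i$. The corresponding part of $F$ is a disjoint union of pieces, one for each label vector with total $t$, and these pieces are translates of each other within the subspace.

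Now condition on $X\in F$, on $\cI$ and $t$, on the base points, and on the rows outside $\cI$. Translations preserve Lebesgue measure, so by~\eqref{eqn:shift} the labels have probability mass function proportional to
\begin{equation}\label{eqn:labels}
\mathbf 1\Big\{\sum_{i\in\cI}b_i=t\Big\}\prod_{i\in\cI}\exp\{b_iu_i-\omega h^2b_i^2/2\},\qquad u_i=h\,d^\top\Omega(\mu_i-y_i).
\end{equation}
If $\cI$ is empty then $\hat\omega_W=0$, so assume that it is not.

\paragraph{Removing the constraint on the total.}
For $\lambda\in\R$, let $Q_\lambda$ be the law under which the labels are independent, with
\[
Q_\lambda(b_i=b)\propto\exp\{b(u_i+\lambda)-\omega h^2b^2/2\},\qquad b=0,\dots,2L.
\]
For every $\lambda$, the law~\eqref{eqn:labels} is $Q_\lambda$ conditioned on the total being $t$. Under $Q_0$, the mass function of the total is a convolution of positive log-concave sequences, so it is positive and log-concave on $\{0,\dots,2L|\cI|\}$. Passing to $Q_\lambda$ adds a linear function of slope $\lambda$ to its logarithm. We can therefore choose $\lambda$ so that $t$ is a mode. The total then equals $t$ with $Q_\lambda$-probability at least $1/(2Ln+1)$. Hence the probability of any event under~\eqref{eqn:labels} is at most $2Ln+1$ times its probability under $Q_\lambda$.

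\paragraph{Concentration.}
Let $p_b=\E_{Q_\lambda}[\hat p_b]$. This sequence has the form~\eqref{eqn:laplace}, with $\nu$ supported on the points $u_i+\lambda+\gamma^\top(y_i-c)$. Under $Q_\lambda$, each $\hat p_b$ is a sum of at most $n$ independent terms in $[0,3/n]$. Hoeffding's inequality gives $Q_\lambda(|\hat p_b-p_b|>3\varepsilon_n)\leq2e^{-2n\varepsilon_n^2}$. Using~\eqref{eqn:upper} and $L\leq n$, and averaging over the conditioning variables, we get
\[
\PP\{W\textnormal{ is free},\ \hat\omega_W>\omega\mid\Cl(X)=\mathcal C\}
\leq2(2L+1)(2Ln+1)e^{-2n\varepsilon_n^2}\leq18n^3e^{-2n\varepsilon_n^2}.
\]
Since $|\mathcal W_n|\leq(2n)^{4q}n^5$, a union bound gives
\[
\PP\{\hat\omega>\omega\mid\Cl(X)=\mathcal C\}\leq(2n)^{4q+8}e^{-2n\varepsilon_n^2}\leq\beta.
\]
This proves~\eqref{eqn:cover}.

\paragraph{The p-value.}
Let $V$ have the $\chi^2_q$ distribution truncated to $\{\phi^2/s^2:\phi\in\cS\}$. Differentiating under the integral sign gives
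\begin{equation}\label{eqn:derivative}
\frac{\mathsf dP(s)}{\mathsf d\log s}=\textnormal{Cov}\big(\mathbf 1\{V>T^2/s^2\},V\big)\geq0.
\end{equation}
Thus $\hat P\leq\alpha$ implies that $\beta\leq\alpha$, and that either $\hat\tau<\tau$ or $P(\tau)\leq\alpha-\beta$. By~\eqref{eqn:cover} and Theorem~\ref{thm:gao}, under $H_0$ this has conditional probability at most $\beta+(\alpha-\beta)=\alpha$.\qed

\subsection{Proof of Theorem~\ref{thm:oracle}}

We need two lemmas. Let $g_n=n^{-1}\sum_i\varphi_\Sigma(\cdot-\mu_i)$. For each window, define
\begin{equation}\label{eqn:population}
p_b=\int_{B_0}g_n(y+bhd)\,e^{b\gamma^\top(y-c)}\,\mathsf dy.
\end{equation}
By~\eqref{eqn:shift}, this sequence has the form~\eqref{eqn:laplace}.

\begin{lemma}\label{lem:uniform}
With probability at least $1-\beta^2$, we have $\max_b|\hat p_b-p_b|\leq3\varepsilon_n$ simultaneously for all windows and all unit vectors $d$.
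\end{lemma}

\begin{proof}
Let $\Delta$ be the supremum of $|n^{-1}\sum_i\mathbf 1\{X_i\in D\}-\int_Dg_n|$ over all intersections $D$ of an open ball with an open half-space. Balls and half-spaces each have VC dimension $q+1$, so these intersections cut out at most $(n+1)^{2q+2}$ subsets of any $n$ points. Symmetrization, which requires only independence, and the sub-Gaussian maximal inequality give
\[
\E\Delta\leq2\sqrt{\frac{2\log(2(n+1)^{2q+2})}n}\leq4\sqrt{\frac{(q+2)\log(2n)}n}.
\]
By the bounded differences inequality, $\PP\{\Delta>\varepsilon_n\}\leq\beta^2$.

The quantities $\hat p_b$ and $p_b$ are the integrals of the function $x\mapsto\mathbf 1\{x\in B_b\}e^{b\gamma^\top(x-c-bhd)}$ against the empirical measure and against $g_n$. This function takes values in $[0,3]$, and its strict superlevel sets belong to the class above. Integrating over the levels gives $|\hat p_b-p_b|\leq3\Delta$.
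\end{proof}

The second lemma shows that any value below the true precision is refuted by arbitrarily short windows.

\begin{lemma}\label{lem:local}
Assume identifiability. Fix a unit vector $w$ and a number $0<s<w^\top\Omega w$, and let
\[
A(x,h,L)=\big[g(x+(i+j)hw)\,e^{-sh^2(i-j)^2/2}\big]_{i,j=0}^L.
\]
There is a nonempty open set $\mathcal V$ such that, for every $x\in\mathcal V$, the matrix $A(x,h,L)$ has a negative eigenvalue for some pairs $(h,L)$ with $Lh$ arbitrarily small.
\end{lemma}

\begin{proof}
Let $\mathcal V$ be the set of $x$ for which $A(x,h,L)$ has a negative eigenvalue for some $(h,L)$. It is open because $g$ is continuous. The function
\[
\ell_x(z)=g(x+zw)\,e^{sz^2/2}=e^{(s-w^\top\Omega w)z^2/2}\int e^{z\,w^\top\Omega(\theta-x)}\varphi_\Sigma(x-\theta)\,\pi(\mathsf d\theta)
\]
is entire. Moreover, $A(x,h,L)=D\,[\ell_x((i+j)h)]_{i,j=0}^L\,D$, where $D$ is diagonal with entries $e^{-sh^2i^2}$.

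Suppose that $A(x,h,L)\succeq0$ whenever $Lh$ is small enough. Let $\nabla_h$ be the forward difference operator with step $h$. The matrix $[h^{-(i+j)}\nabla_h^{i+j}\ell_x(0)]_{i,j=0}^L$ is congruent to $[\ell_x((i+j)h)]_{i,j=0}^L$. Letting $h\to0$ shows that $[\ell_x^{(i+j)}(0)]_{i,j=0}^L\succeq0$ for every $L$.

Hamburger's theorem \citep[Chapter III]{widder} states that a real sequence whose Hankel matrices are all positive semidefinite is the moment sequence of a positive measure on $\R$. So there is a positive measure $\nu_x$ with moments $\ell_x^{(j)}(0)$. By monotone convergence, $\int\cosh(zu)\,\nu_x(\mathsf du)=(\ell_x(z)+\ell_x(-z))/2<\infty$ for real $z$. Dominated convergence then gives
\begin{equation}\label{eqn:line}
\ell_x(z)=\int e^{zu}\,\nu_x(\mathsf du)\qquad\textnormal{for all }z\in\R.
\end{equation}
This makes every $A(x,h,L)$ a Gram matrix, so $x\notin\mathcal V$. We have shown that each point of $\mathcal V$ has the stated property, and that~\eqref{eqn:line} holds at each point outside $\mathcal V$.

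Suppose that $\mathcal V$ is empty. By~\eqref{eqn:line}, each function $z\mapsto g(x+zw)$ is then the convolution of a finite positive measure with $\cN(0,1/s)$. Writing $\hat g$ for the characteristic function of $g$, we have
\[
\hat g(\xi)\,e^{(\xi^\top w)^2/(2s)}=\int_{w^\perp}e^{\mathrm i\xi^\top x}\Big(e^{(\xi^\top w)^2/(2s)}\int e^{\mathrm iz\,\xi^\top w}g(x+zw)\,\mathsf dz\Big)\mathsf dx.
\]
For each $x$, the integrand is a positive definite function of $\xi$. The left side is therefore positive definite, continuous and equal to $1$ at the origin. By Bochner's theorem it is a characteristic function, so $\cN(0,ww^\top/s)$ is a factor of $g$. Identifiability gives $ww^\top/s\preceq\Sigma$, which means $w^\top\Omega w\leq s$. This contradicts the choice of $s$.
\end{proof}

We will also use the following fact about hyperplanes:
\begin{quote}
$(*)$ Every nonempty open set contains $Nq+1$ open balls such that any $N$ hyperplanes miss at least one of the balls.
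\end{quote}
To see this, choose $Nq+1$ points in the set with no $q+1$ of them on a common hyperplane. Affine independence is an open condition, so if the balls around these points are small enough, each hyperplane meets at most $q$ of them.

From now on we work on the event of Lemma~\ref{lem:uniform}. On this event, \eqref{eqn:upper} gives $\hat\omega_W\leq\omega$ for every window, so $\hat\tau\geq\tau$. Note also that $\varepsilon_n\to0$, and that $g_n\to g$ locally uniformly.

\paragraph{Part (a).}
Fix $0<\epsilon<\lambda_{\min}(\Omega)$ and a unit vector $w$. Set $s=w^\top\Omega w-\epsilon$, and let $\mathcal V$ be given by Lemma~\ref{lem:local}. Choose a point of $O\cap\mathcal V$, and let $U$ be its neighborhood from the local stability condition. Apply $(*)$ to $U\cap\mathcal V$ to obtain balls $U_j$ with centers $c_j$.

For each $j$, choose $(h_j,L_j)$ so that $A(c_j,h_j,L_j)$ has a negative eigenvalue and $(2L_j+1)h_j$ is less than the radius of $U_j$. Then choose $\rho_j<h_j/2$ so small that the matrix still has a negative eigenvalue when each value of $g$ is replaced by its integral over the ball of radius $\rho_j$ around the same point. Let $W_j$ be the window $(c_j,h_j,\rho_j,L_j,0)$, with its parameters rounded to the grid.

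By continuity, there are a neighborhood of $w$ and a constant $c_0>0$ such that the following hold for all large $n$, all $j$, and all $d$ in that neighborhood: $W_j\in\mathcal W_n$, the hull of $W_j$ lies in $U_j$, the sequence~\eqref{eqn:population} for $W_j$ has $\lambda_{\min}(A_p(s))\leq-c_0$, and $\omega\leq s+2\epsilon$. By~\eqref{eqn:lower}, $\hat\omega_{W_j}>s\geq\omega-2\epsilon$ for all $j$ once $n$ is large. By local stability and $(*)$, with probability tending to one at least one $W_j$ is free.

Finitely many such neighborhoods cover the unit sphere. Hence $\PP\{\omega-2\epsilon\leq\hat\omega\leq\omega\}\to1$. Since $\omega\geq\lambda_{\min}(\Omega)$ and $\epsilon$ is arbitrary, (a) follows.

\paragraph{Part (b).}
Take any neighborhood $U$ from the local stability condition, and apply $(*)$ to obtain balls $U_j\subseteq U$. Set $L=K_0$. Fix $h$ with $(2L+1)h$ less than the radius of every $U_j$, and fix $\rho<h/2$ with $2L\rho h\|\Omega\|_{\textnormal{op}}<1$. Let $c$ be the center of one of the $U_j$. Round $c$, $h$ and $\rho$ to the grid, and let $\gamma$ be the grid point nearest to $h\Omega d$. For large $n$, this window belongs to $\mathcal W_n$ and its hull lies in $U_j$. With probability tending to one, at least one of these windows is free.

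If $\gamma$ were exactly $h\Omega d$, the dependence on $y$ in the exponent of~\eqref{eqn:shift} would cancel against the weight in~\eqref{eqn:population}. Therefore, uniformly in $d$, we have $p_b=p_b^*+O(1/n)$, where
\[
p_b^*=e^{-\omega h^2b^2/2}\sum_{l=1}^{K_0}\nu_l\,e^{bu_l},\qquad u_l=h\,d^\top\Omega(\theta_l-c),\qquad\nu_l=\pi_n(\{\theta_l\})\int_{B_0}\varphi_\Sigma(y-\theta_l)\,\mathsf dy.
\]
The $u_l$ are bounded, and for large $n$ the $\nu_l$ are bounded away from zero. Write
\[
f(u)=\prod_{l=1}^{K_0}(e^u-e^{u_l})=\sum_{j=0}^Lf_j\,e^{ju},
\]
and let $\zeta\in\R^{L+1}$ have entries $\zeta_j=f_j\,e^{\omega h^2j^2}$, which are bounded. Expanding in $\epsilon$,
\begin{align*}
\zeta^\top A_{p^*}(\omega-\epsilon)\,\zeta
&=\sum_l\nu_l\sum_{i,j}f_if_j\,e^{(i+j)u_l}\,e^{\epsilon h^2(i-j)^2/2}\\
&=\sum_l\nu_l\Big(f(u_l)^2+\epsilon h^2\big(f(u_l)f''(u_l)-f'(u_l)^2\big)\Big)+O(\epsilon^2)\\
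&=-\epsilon h^2\sum_l\nu_l\,f'(u_l)^2+O(\epsilon^2),
\end{align*}
where the last step uses $f(u_l)=0$. If $\textnormal{gap}(d)\geq\eta$, then $|f'(u_l)|=e^{u_l}\prod_{l'\neq l}|e^{u_l}-e^{u_{l'}}|$ is bounded away from zero for some $l$. So there are constants $c_1,c_2>0$ such that
\[
\lambda_{\min}(A_p(\omega-\epsilon))\leq-c_1\epsilon+c_2/n
\]
for all small $\epsilon$ and large $n$. Taking $\epsilon$ to be a large constant multiple of $\varepsilon_n$, \eqref{eqn:lower} gives $\hat\omega>\omega-\epsilon$. This proves (b).

\paragraph{Part (c).}
The two inequalities follow from (a), (b) and the monotonicity in~\eqref{eqn:derivative}. If $\cS$ is an interval, then $V$ in~\eqref{eqn:derivative} is a $\chi^2_q$ variable truncated to an interval, with left endpoint $z$, say. Therefore
\[
\textnormal{Var}(V)\leq\E(V-z)^2\leq\E\big[(\chi^2_q-z)^2\mid\chi^2_q>z\big].
\]
The right side is continuous in $z\geq0$ and tends to $8$ as $z\to\infty$, so it is bounded by a constant $C_q^2$. By the Cauchy--Schwarz inequality, the derivative in~\eqref{eqn:derivative} is at most $C_q$, which gives the last claim.\qed

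\subsection{Proof of Proposition~\ref{prop:kmeans}}

\paragraph{Part (a).}
A rearrangement does not move the initial centers. Suppose that it leaves the centers at some step unchanged. The hull is convex and meets no bisecting hyperplane, so all of its points have the same nearest center. The assignments at this step are therefore unchanged, and $\cI$ lies in one cluster. Since the rearrangement preserves $\sum_{i\in\cI}X_i$, the next centers are unchanged as well. By induction the whole run is the same, so the window is free. Adding one hyperplane through each initial center gives local stability with $U=\R^q$ and $N=J\binom K2+K$.

\paragraph{Part (b).}
We use the following result of \citet{pollard}. If a distribution with a density and finite second moment has a unique optimal set of $K$ centers, then along any sequence of distributions converging to it in the quadratic Wasserstein distance, optimal sets of centers converge to that set.

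Let $O$ be the union of the open Voronoi cells of the optimal centers of $g$, and fix a point of $O$. By the result just stated, there are $\eta>0$ and a ball $U$ around this point, of diameter less than $\eta$, with the following property. For every distribution within Wasserstein distance $2\eta$ of $g$, and every optimal set of centers for it, $U$ lies in a single open Voronoi cell.

The empirical distribution of $X$ converges to $g$ weakly and in second moment, in probability. So it is within distance $\eta$ of $g$ with probability tending to one. On this event, let $x'$ be a rearrangement for a window whose hull lies in $U$. Each point moves by less than $\eta$, so the empirical distribution of $x'$ is within $2\eta$ of $g$. An optimal partition assigns each point to a nearest centroid, and its centroids are optimal centers. Hence all optimal partitions of $X$ and of $x'$ keep $\cI$ in one cluster.

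Exact k-means maximizes $\sum_l|C_l|^{-1}\|\sum_{i\in C_l}x_i\|_2^2$. On partitions that keep $\cI$ in one cluster, this criterion takes the same value for $X$ and for $x'$. The two datasets therefore have the same optimal partitions. The optimal partition of $X$ is almost surely unique, because the criteria of two distinct partitions differ by a nonzero polynomial. Thus the window is free, and local stability holds with $N=0$.\qed

\subsection{Proofs of Propositions~\ref{prop:general} and~\ref{prop:limits}}

\paragraph{Proposition~\ref{prop:general}.}
Lemma~\ref{lem:uniform} and~\eqref{eqn:upper} give $\PP\{\tilde\tau<\tau\}\leq\beta^2$. By Markov's inequality, the outcomes at which $\PP\{\tilde\tau<\tau\mid\Cl(X)\}>\beta$ have total probability at most $\beta$. At every other outcome, the last step of the proof of Theorem~\ref{thm:valid} applies. The proof of Theorem~\ref{thm:oracle} uses local stability only to ensure that one of the chosen windows enters the maximum in~\eqref{eqn:method}. For $\tilde\tau$ every window enters, so that proof applies with $U=\R^q$ and $N=0$.\qed

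\paragraph{Proposition~\ref{prop:limits}(a).}
Replacing $\Sigma$ by $(1+\epsilon)\Sigma$ multiplies $\tau^2$ by $1+\epsilon$. So the event $E=\{\bar\tau^2<(1+\epsilon)\tau^2\}$, with $\tau$ computed from $\Sigma$, has probability at most $\beta$ under the larger covariance. By the data processing inequality,
\[
\PP_\Sigma(E)\log(1/\beta)-\log2\leq\textnormal{KL}\big(\PP_\Sigma\,\|\,\PP_{(1+\epsilon)\Sigma}\big)=\frac{nq}2\Big(\log(1+\epsilon)-\frac\epsilon{1+\epsilon}\Big)\leq\frac{nq\epsilon^2}4.
\]

\paragraph{Proposition~\ref{prop:limits}(b).}
The law of $X$ is unchanged if the means are instead drawn from $\pi'$ and the covariance is $\Sigma'$. Apply~\eqref{eqn:cover} in that representation, and average over the means.

\paragraph{Proposition~\ref{prop:limits}(c).}
Let $j=2+\lfloor\|X\|_F^2-nq+n^{2/3}\rfloor$ if $\big|\|X\|_F^2-nq\big|<n^{2/3}$, and let $j=1$ otherwise. The algorithm separates the $j$ points of smallest norm from the rest. For large $n$ we have $j<n/2$, so the partition determines $j$. Any outcome with $j\geq2$ confines $\|X\|_F^2$ to an interval of length one. Given such an outcome, with $\mu=0$, the conditional density of $X$ under $\Sigma=\mathbf I_q$ is at most $e^{3/8}<2$ times its conditional density under $\Sigma=4\mathbf I_q$. Under the latter, $\{\bar\tau<2\}$ has conditional probability at most $\beta$. Finally, $\PP\{j=1\}\to0$ under $\Sigma=\mathbf I_q$.\qed

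\subsection{Proof of Theorem~\ref{thm:weak}}

Fix a partition and a tested pair for which $H_0$ holds, so that $\cP_0\mu=0$. Let $E$ be the event that this partition is returned. The mean matrix $\mu'=\cP_2\mu$ satisfies $H_0'$, and the likelihood ratio of $\PP_\mu$ to $\PP_{\mu'}$ is proportional to $\exp\{\langle\cP_1X,\mu\rangle/\sigma^2\}$.

Let $\mathcal G$ be the group of permutation matrices that permute $C_k$, permute $C_{k'}$, and fix all other indices. Each $\Pi\in\mathcal G$ commutes with $\cP_0$, $\cP_1$ and $\cP_2$. The map $X\mapsto\Pi X$ preserves $\PP_{\mu'}$ and $R$. By equivariance it also preserves $E$ and $\cS'$, and hence $P'$, up to null sets. We may therefore average the likelihood ratio over $\mathcal G$. With $U_1=\cP_1X/\|\cP_1X\|_F$, this gives
\[
\PP_\mu\{P'\leq\alpha\mid E\}=\frac{\E_{\mu'}\big[\mathbf 1\{P'\leq\alpha\}\,\psi(\|\cP_1X\|_F)\mid E\big]}{\E_{\mu'}\big[\psi(\|\cP_1X\|_F)\mid E\big]},\qquad
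\psi(z)=\frac1{|\mathcal G|}\sum_{\Pi\in\mathcal G}e^{z\langle\Pi U_1,\mu\rangle/\sigma^2}.
\]
The function $\psi$ is convex and depends on the data only through $Z$. The rows of $U_1$ sum to zero within each cluster, so $\sum_\Pi\Pi U_1=0$ and $\psi'(0)=0$. Thus $\psi$ is nondecreasing on $[0,\infty)$.

Given $Z$, the norm $\|\cP_1X\|_F$ is a decreasing function of $R$, while $\mathbf 1\{P'\leq\alpha\}$ is a nondecreasing function of $R$. Two functions of $R$ that are monotone in opposite directions have nonpositive covariance. Together with Theorem~\ref{thm:yb}, this yields
\[
\E_{\mu'}\big[\mathbf 1\{P'\leq\alpha\}\,\psi(\|\cP_1X\|_F)\mid E,Z\big]\leq\alpha\,\E_{\mu'}\big[\psi(\|\cP_1X\|_F)\mid E,Z\big].
\]
Averaging over $Z$ completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:power}}

We work in coordinates in which $\sigma=1$ and the means are $\pm ae_1$. Let
\[
M=\E|\cN(a,1)|=2\varphi(a)+a(2\Phi(a)-1).
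\]

\paragraph{Step 1: the population optimum.}
An optimal 2-means partition of $g$ is given by a hyperplane $\{u^\top x=y\}$, whose unit normal $u$ is parallel to the difference of the two centroids. Let $Y$ be the projection onto $u$ of a draw from $g$. Its density is $f(y)=\varphi(y)e^{-b^2/2}\cosh(by)$, where $b=a|u_1|$. The between-cluster variance of the partition is $G(p)^2/(p(1-p))$, where $p=\PP\{Y>y\}$ and $G(p)=\E[Y\mathbf 1\{Y>y\}]$.

We have $G'(p)=y$ and $(G^2)''(p)=2y^2-2G(p)/f(y)$. Direct integration gives
\[
\frac{G(p)}{f(y)}=1+b\int_0^be^{(b^2-z^2)/2}\,\frac{\cosh(zy)}{\cosh(by)}\,\mathsf dz,
\]
which is nonincreasing in $y\geq0$. So $(G^2)''$ is strictly decreasing in $p\in(0,1/2]$, and the function
\[
D(p)=4G(1/2)^2\,p(1-p)-G(p)^2
\]
has a strictly convex derivative on that interval. Since $D(0)=D(1/2)=D'(1/2)=0$, the derivative is first positive and then negative, and $D>0$ on $(0,1/2)$. By symmetry, $G(p)^2/(p(1-p))$ is maximized only at $y=0$, with value $(\E|\cN(b,1)|)^2$. This value is strictly increasing in $b$. The unique optimal centers are therefore $\pm Me_1$.

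By Proposition~\ref{prop:kmeans}(b) and Theorem~\ref{thm:oracle}(a), $\hat\tau/\sigma\to1$. The empirical centers converge to $\pm Me_1$, so the partition agrees with the sign of the first coordinate at all but $o_P(n)$ points. Let $\theta=v^\top\mu d/\|v\|_2$. The law of large numbers now gives, in probability,
\begin{equation}\label{eqn:limits}
\frac T{\sqrt n}\to M,\qquad\frac\theta{\sqrt n}\to a(2\Phi(a)-1),\qquad\sall^2\to1+\frac{a^2}q,\qquad\tall^2\to1+a^2.
\end{equation}

\paragraph{Step 2: the truncation set.}
Exact 2-means maximizes $\|x^\top w\|_2$ over the normalized contrast vectors $w$ of all partitions. For the observed partition, with $w_0=v/\|v\|_2$, we have $\|x(\phi)^\top w_0\|_2=\phi$. If $\phi\in\cS$ and $\phi'>\phi$, then any other partition satisfies
\[
\|x(\phi')^\top w\|_2\leq\phi+(\phi'-\phi)|w_0^\top w|<\phi'.
\]
Thus $\cS$ is a half-line. Denote its left endpoint by $T_0$, and let $Y_n=\sqrt n\,(T-T_0)$.

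\paragraph{Step 3: tail ratios.}
For a positive integrable function $f$ on $(0,\infty)$, write $P_f=\int_T^\infty f\big/\int_{T_0}^\infty f$. We use three choices of $f$.
\begin{itemize}
\item For $f(\phi)=\phi^{q-1}e^{-(\phi-\theta)^2/2}$, the ratio $P_f$ is exactly uniform. Indeed, this function restricted to $\cS$ is proportional to the true density of $T$ given $\Cl(X)$, $d$ and $(\mathbf I_n-\cP_0)X$. Set $\lambda=2\varphi(a)$.
\item For $f(\phi)=\phi^{q-1}e^{-\phi^2/(2s_n^2)}$, where $s_n\to s\in(0,\infty)$ in probability, we have $P_f=P(s_n)$. Set $\lambda=M/s^2$.
\item For $f(\phi)=\phi^{q-1}(\phi^2+\|\cP_1X\|_F^2)^{-(n-1)q/2}$, we have $P_f=P'$. Here we use \citet[Proposition 1]{yunbarber}: for $K=2$ and a location- and scale-invariant algorithm, $\cS'$ is the image of $\cS$ under $\phi\mapsto(n-2)\phi^2/\|\cP_1X\|_F^2$. This change of variables turns the F density into $f$. Set $\lambda=M/(1+a^2/q)$.
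\end{itemize}
In each case, let $k_n(y)=f(T+y/\sqrt n)/f(T)$. By~\eqref{eqn:limits}, and the identity $T^2+\|\cP_1X\|_F^2=(n-1)q\sall^2$ in the third case, $k_n(y)\to e^{-\lambda y}$ locally uniformly, in probability.

We also have $\int_0^\infty k_n\to1/\lambda$. In the first two cases this follows from log-concavity of $k_n$. In the third case, there are constants $c,C>0$ such that, with probability tending to one, $k_n(y)\leq C(1+cy/n)^{-n/3}\leq C(1+cy/6)^{-2}$ for all $y\geq0$, so dominated convergence applies.

It follows that $\int_0^\infty k_n\big/\int_{-y}^\infty k_n\to e^{-\lambda y}$ uniformly for $y$ in bounded subsets of $[0,\infty)$. Both sides are nonnegative and decreasing in $y$, and the limit tends to zero, so the convergence is uniform over $0\leq y\leq\sqrt n\,T$. Hence, in each case,
\[
P_f-e^{-\lambda Y_n}\to0\qquad\textnormal{in probability}.
\]
The first case shows that $Y_n$ converges in distribution to an exponential variable with rate $2\varphi(a)$. Two p-values with the same $\lambda$ therefore differ by $o_P(1)$, and
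\[
\PP\{P_f\leq\alpha\}\to\alpha^{2\varphi(a)/\lambda}.
\]
The theorem follows from the third case and from the second case with $s_n$ equal to $1$, $\hat\tau/\sigma$, $\sall$ and $\tall$, since $\kappa=2\varphi(a)/M$ and $\beta\to0$.\qed

\end{document}
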